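# Noise-Free Multi-armed Bandit Game with Isolated Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much total loss one adaptive adversary can inflict on $n$ players who use the same $K$ arms, $\alpha$ of them lossless, and cannot communicate. For a long enough game the answer is $\Theta(\min\{n(K-\alpha),\ K\ln(K/\alpha)+n(K-\alpha)/(\alpha+1)\})$, and it is $(1+o(1))K\ln(K/\alpha)$ when $1\ll\ln(K/\alpha)\ll n\ll\alpha\ln(K/\alpha)$. Unlike in the one-player game, an adversary that keeps lossy arms lossy can fall short of the optimum by a factor of order $\ln K$.

**Keywords:** Online learning · Bandit problem · Adaptive adversary · Multiple players

## 1 Introduction

This paper concerns the adversarial bandit problem [2] when some arms are promised to have no loss. Nakamura, Helmbold and Warmuth [8] introduced this noise-free game and forced loss $K-1-O(1/T)$ with $K$ arms, one lossless arm and $T$ rounds. They later showed that the minimax loss with $\alpha$ lossless arms is $K-\alpha-\Theta(1/T)$ [9]. An oblivious adversary obtains only $(K-\alpha)/(\alpha+1)$. The adaptive adversary gains the difference by spending all its arms on chasing one particular player. What can it do when several players, isolated from each other, use the same arms? As far as we know, this has not been asked. In the multi-player problem of Bubeck et al. [3], players are penalized for choosing the same arm, and this lets an adaptive adversary force linear regret. Our game has no such penalty. In the balls-and-bins game analyzed by Fine, Kaplan and Stemmer [6], an adversary deletes bins that hold many balls, but the algorithm knows which bins remain. Our players do not.

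Since an arm can be spoiled only once, one may guess that adaptivity adds only $O(K)$ to the total loss. The guess is wrong. Isolated players duplicate each other's mistakes, and the adversary can extract about $K$ losses each time the number of unspoiled arms falls by a factor $e$. We show that the minimax total loss is
$$\Theta\Big(\min\Big\{n(K-\alpha),\ K\ln\frac K\alpha+n\frac{K-\alpha}{\alpha+1}\Big\}\Big)$$
for all $n$, $K$ and $\alpha$ once $T\ge K^{c\ln K}$, where $c$ is an absolute constant. We also find the leading constant on both sides of $n=\alpha\ln(K/\alpha)$, the team size beyond which adaptivity stops mattering. Deterministic players attain these bounds. Finally, the adversary of [8] is *monotone*: its losses never decrease. We show that when $\alpha\gg\sqrt{nK}$, randomized players hold every monotone adversary to $(1+o(1))K$, so a different kind of adversary is necessary.

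For deterministic players the problem is close to the study of dispersers, and our averaging and union-bound arguments are of the kind used there [10]. Random orders and random blocks of work are familiar from asynchronous task allocation [1,7]. The main work is the lower bound for randomized players, which has two obstacles. First, a player can detect losses aimed at the others. We prevent this by choosing a random time scale, a device found in other forms in [4,5]. Second, the adversary does not know where the players will go, but must leave $\alpha$ arms untouched. We handle this with a potential function that tells it when to stop chasing a player.

## 2 Problem Setting

We write $[j]=\{1,\dots,j\}$, and $\mathbb 1_S$ for the indicator vector of $S\subseteq[K]$. For integers $1\le\alpha<K$, put
$$\lambda=\ln\frac K\alpha,\qquad \mu=\frac{K-\alpha}{\alpha+1}.$$

The game is played by an adversary and a *team* of $n$ players. In round $t\in[T]$, the adversary selects $\boldsymbol\ell_t\in[0,1]^K$ while each player $p$ selects an arm $I_{p,t}$. Player $p$ suffers and observes $\ell_{t,I_{p,t}}$, and observes nothing else. The players may agree beforehand on different strategies, and each uses private independent random bits.

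The adversary knows the strategies and sees all past choices, but not the random bits. In every play it must leave at least $\alpha$ arms with cumulative loss zero. The value of the game is
$$V=V(n,K,\alpha,T)=\inf_{\text{team}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{p=1}^n\sum_{t=1}^T\ell_{t,I_{p,t}}\Big].$$
It is nondecreasing in $T$, because the adversary can finish with zero vectors. Our lower bounds use only losses in $\{0,1\}$. An adversary is *monotone* if $\boldsymbol\ell_1\le\dots\le\boldsymbol\ell_T$ in every play. A *conservative* player has an order of the arms and moves to the next arm exactly when he suffers a positive loss. His loss is at most $K-\alpha$.

*Example 1.* Let the adversary draw $\alpha$ lossless arms uniformly and always give loss 1 to the others. A player's first $k$ choices are all lossy with probability at least $\binom{K-k}{\alpha}/\binom K\alpha$. Summing over $k\in[K-\alpha]$ gives
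$$V\ge n\mu\qquad(T\ge K-\alpha).\tag{1}$$
Two conservative players with opposite orders lose at most $K-\alpha$ together, which one player alone nearly loses in a long game. In particular, (1) is an equality for $\alpha=1$ and even $n$.

If the players could communicate, they could spread evenly over the $a$ arms not yet seen to be lossy. Discarding an arm would cost at most $1+n/a$, for a total of at most $K-\alpha+n\lambda$. Thus the term $K\lambda$ in our result is a cost of isolation.

## 3 Adversary's Strategy

Fix $\varepsilon\in(0,1/4]$ and a *quota* $m\in[K]$, and let
$$L=\lceil K^2/\varepsilon\rceil,\qquad J=\lceil(\ln K)/\varepsilon\rceil,\qquad T_\varepsilon=2L^{J+1}.$$
The first $T_\varepsilon$ rounds are divided into $2L$ *phases* of $L^J$ rounds. For $0\le j\le J$, each phase is divided into consecutive *level-$j$ blocks* of $L^j$ rounds. For a block $B$ of level $j<J$, let $B^+$ be the level-$(j+1)$ block containing it.

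A *schedule* $\sigma$ specifies, for each phase $s$, an arm $x_s$ and a block $B_s$ of that phase with level below $J$. In a *random schedule* all these choices are independent. The arm is uniform, and the block is uniform among those of level $j$, where $j\in\{0,\dots,J-1\}$ is drawn with probability $w_j$ proportional to $(1-\varepsilon)^j$.

The *solo run* of player $p$ under $\sigma$ is the following one-player game. Player $p$ *claims* $x_s$ in phase $s$ if he chooses it in $B_s^+$ before $B_s$ begins. In that case the loss vector is $\mathbb 1_{\{x_s\}}$ throughout $B_s$. At all other times it is $\mathbf 0$. A phase in which he chooses $x_s$ during $B_s$ is a *hit* if he claimed $x_s$ in that phase, and a *surprise* otherwise. The run ends after the phase of his $m$th claim or after phase $2L$, whichever is earlier. We use the following notation.

- $c_{p,s}\in\{0,1\}$ indicates a claim in phase $s$. It is 0 after the run has ended.
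- $S_p=\{x_s:c_{p,s}=1\}$ is the set of claimed arms.
- $Y_p\le m$ is the number of hits.
- $F_p$ is the event that some surprise occurs.

For a fixed schedule, the solo runs of different players are independent. We define the *forecast* $u_{p,s}\in[0,1]^K$ by
$$u_{p,s}(i)=P\{i\in S_p\mid c_{p,1},\dots,c_{p,s}\}.$$
It is a martingale in $s$.

Our adversary Chase&Release (Algorithm 1) tries to conduct the solo runs of a set $H$ of players simultaneously. It maintains the set $A$ of arms with no loss so far, the set $C\subseteq H$ of players still being chased, and their latest forecasts $u_p$. Given $\gamma\in(0,1)$, put $\theta=(1-\gamma)/(1+\gamma)$ and
$$W(A,C)=\sum_{i\in A}\ \prod_{p\in C}\big(1-u_p(i)^\theta\big).$$
This is a pessimistic estimate of the number of arms that would survive if all players in $C$ were chased to the end. Its initial value is denoted by $W_0$. A player is *released* if, when his forecast is updated, his factor reduces the estimate by more than a fraction $\gamma$.

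**Algorithm 1.** Chase&Release$[\sigma,m,H,\gamma]$

```
initialize: A ← [K], C ← H, u_p ← u_{p,0} for p ∈ H
for phase s = 1, ..., 2L do
    play 0 until B_s begins
    for each p ∈ C, in increasing order, do
        c_{p,s} ← 1 if p has fewer than m earlier claims and
                    chose x_s in B_s^+ before B_s, and 0 otherwise
        u_p ← u_{p,s}                       (quit if this is undefined)
        if W(A, C) < (1 − γ) W(A, C \ {p}) then C ← C \ {p}
    end
    if c_{p,s} = 1 for some p ∈ C then
        if |A \ {x_s}| < α then quit
        A ← A \ {x_s}
        play 1_{x_s} throughout B_s
    end
    play 0 for the rest of the phase
end
```

To quit means to play $\mathbf 0$ forever. A forecast is undefined if the observed bits have probability zero in the solo run. The algorithm is deterministic and always leaves $\alpha$ lossless arms.

*Example 2.* Releasing players is necessary. Split the arms into two halves and let $m=K/2$. Suppose that each player is conservative and tosses a coin to decide which half comes first in his order. If $h$ players are each chased through $m$ arms, the expected number of untouched arms is $K2^{-h}$. Nevertheless, no arm is untouched with probability $1-2^{1-h}$. The adversary has to observe where the players are heading and give up on some of them.

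## 4 Lower Loss Bound

We first show that nearly every claim yields a loss, and that surprises are rare.

**Lemma 3.** *Under a random schedule, every player $p$ satisfies $\mathbb E[Y_p]\ge(1-3\varepsilon)m$ and $P(F_p)\le 2m/L$.*

*Remark 4.* Consider a chased player whose play has so far agreed with his solo run. If he claims $x_s$ and is not released, he faces the losses of his solo run. If he does not claim $x_s$ and has no surprise, he avoids $x_s$ during $B_s$, so he cannot tell whether it was made lossy for someone else. Thus, in the absence of surprises, his observations are those of his solo run until it ends, he is released, or the adversary quits.

*Proof of Lemma 3.* Condition on the player's random bits and on the schedule before phase $s$, and suppose that the run has not ended. Let $z$ be the sequence of arms he would choose in phase $s$ if he observed only zeros. It is fixed by the conditioning. Whether the phase has a claim, a hit or a surprise can be read from $z$, because no loss is observed before the first choice of $x_s$ in $B_s$.

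Let $a_j\in[1,K]$ be the average number of distinct arms of $z$ in a level-$j$ block, so $a_0=1$. The probabilities that $x_s$ occurs in $z$ during $B_s$ and during $B_s^+$ are, respectively,
$$\pi=\frac1K\sum_{j=0}^{J-1}w_ja_j\qquad\text{and}\qquad\pi^+=\frac1K\sum_{j=0}^{J-1}w_ja_{j+1}\ge\frac1K.$$
By telescoping and the choice of $J$,
$$\pi-(1-\varepsilon)\pi^+=\frac{w_0}{K}\big(a_0-(1-\varepsilon)^Ja_J\big)\ge0.$$
A surprise occurs exactly when, among the $L$ sub-blocks of $B_s^+$, the first one containing $x_s$ is $B_s$. Hence
$$P\{\text{surprise}\}=\frac{\pi^+}L,\qquad \pi^+\ge P\{\text{claim}\}\ge P\{\text{hit}\}=\pi-\frac{\pi^+}L\ge(1-2\varepsilon)\pi^+\ge\frac{\pi^+}2.$$

Let $\tau$ be the number of phases of the run and $N\le m$ the number of claims. Summing these conditional bounds over the phases gives
$$\mathbb E[Y_p]\ge(1-2\varepsilon)\mathbb E[N],\qquad P(F_p)\le\frac{2\,\mathbb E[N]}L,\qquad \mathbb E[\tau]\le2K\,\mathbb E[N]\le2K^2.$$
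By Markov's inequality, $P\{N<m\}\le P\{\tau=2L\}\le K^2/L\le\varepsilon$. So $\mathbb E[N]\ge(1-\varepsilon)m$, and the lemma follows. □

Next we fix the schedule and select players whose claims overlap.

**Lemma 5.** *Let $\delta=m/K$ satisfy $\delta^\theta<1-\varepsilon$, and let $h\le\varepsilon n/2$ be a positive integer. There are a schedule $\sigma$ and a set $H$ of $h$ players such that, under $\sigma$,*
$$\mathbb E[Y_p]\ge(1-12\varepsilon)m\quad\text{and}\quad P(F_p)\le8m/L\qquad(p\in H),\tag{2}$$
$$W_0\ge K\Big(1-\frac{\delta^\theta}{1-\varepsilon}\Big)^h.\tag{3}$$

*Proof.* By Lemma 3, the nonnegative quantity
$$d_p(\sigma)=\frac{\mathbb E[m-Y_p\mid\sigma]}{3\varepsilon m}+\frac{P(F_p\mid\sigma)}{2m/L}$$
has mean at most 2 over a random schedule. Fix $\sigma$ with $\sum_pd_p(\sigma)\le2n$. The set $G=\{p:d_p(\sigma)\le4\}$ has at least $n/2$ members, all of which satisfy (2).

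Let $r(i)=|G|^{-1}\sum_{p\in G}u_{p,0}(i)^\theta$. Since $\sum_iu_{p,0}(i)=\mathbb E|S_p|\le m$, concavity gives $K^{-1}\sum_ir(i)\le\delta^\theta$.

Draw $H$ from $G$ uniformly, one player at a time without replacement. Each draw is made from at least $(1-\varepsilon)|G|$ players. So, given the earlier draws, $u_{p,0}(i)^\theta$ has mean at most $r(i)/(1-\varepsilon)$ for the next player $p$. Therefore
$$\mathbb E_H[W_0]\ge\sum_{i=1}^K\Big(\max\Big\{0,\,1-\frac{r(i)}{1-\varepsilon}\Big\}\Big)^h\ge K\Big(1-\frac{\delta^\theta}{1-\varepsilon}\Big)^h,$$
where the last step is Jensen's inequality. Some $H$ thus satisfies (3). □

The *ideal execution* of Algorithm 1 is the evolution of $A$, $C$ and the forecasts when the bits $c_{p,s}$ are taken from the independent solo runs and the quitting instructions are ignored.

**Lemma 6.** *Suppose that $W_0>0$. Let $A^*$ be the final set $A$, and $R$ the number of released players, in the ideal execution. Then*
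$$\mathbb E\Big[\frac1{|A^*|(1-\gamma)^R}\Big]\le\frac1{W_0}.$$

*Proof.* We first show that, for every probability vector $\nu$ on $[K]$, the function
$$\psi(u)=\frac1{1-\min\{\gamma,\ \sum_i\nu_i\,u(i)^\theta\}}$$
is concave on $[0,1]^K$. Write $\psi=\varphi\circ g$, where
$$g(u)=\Big(\sum_i\nu_i\,u(i)^\theta\Big)^{1/\theta},\qquad \varphi(z)=\frac1{1-\min\{\gamma,z^\theta\}}.$$
The power mean $g$ is concave because $0<\theta<1$ (the reverse Minkowski inequality). For $0<z^\theta<\gamma=(1-\theta)/(1+\theta)$, the function $\varphi$ is increasing and
$$\varphi''(z)=\frac{\theta z^{\theta-2}\big((1+\theta)z^\theta-(1-\theta)\big)}{(1-z^\theta)^3}<0.$$
For larger $z$ it is constant. So $\varphi$ is nondecreasing and concave, and $\psi$ is concave.

Now follow the quantity
$$Z=\frac{(1-\gamma)^{-|H\setminus C|}}{W(A,C)}$$
through the execution. We show by induction that $W(A,C)$ stays positive and that $Z$ is a supermartingale.

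Consider the step in which player $p$ is treated in phase $s$, and condition on all bits read earlier. With $A$ and $C$ as they are before the step, let
$$W^-=W(A,C\setminus\{p\})\ge W(A,C)>0,\qquad Z^-=\frac{(1-\gamma)^{-|H\setminus C|}}{W^-}.$$
For $i\in A$, let $\nu_i$ be the $i$th summand of $W^-$ divided by $W^-$, and let $\nu_i=0$ for $i\notin A$. Then
$$W(A,C)=W^-\Big(1-\sum_i\nu_i\,u_p(i)^\theta\Big).$$
Before the step, therefore, $Z\ge Z^-\psi(u_{p,s-1})$. Player $p$ is released exactly when $\sum_i\nu_i\,u_{p,s}(i)^\theta>\gamma$. Whether or not this happens, after the step we have
$$Z=Z^-\psi(u_{p,s})\qquad\text{and}\qquad W(A,C)\ge(1-\gamma)W^->0.$$
The solo runs are independent, so the other players' bits do not affect the conditional mean of $u_{p,s}$, which is $u_{p,s-1}$. By concavity of $\psi$, the step does not increase $Z$ in conditional expectation.

An arm $x_s$ is removed from $A$ only if some $p\in C$ has just claimed it. Then $u_p(x_s)=1$, so the removed summand is zero and $Z$ is unchanged.

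Initially $Z=1/W_0$, and at the end $W(A^*,C)\le|A^*|$. This proves the lemma. □

**Theorem 7.** *Let $0<\varepsilon\le1/100$, let $T\ge T_\varepsilon$, and let $\Lambda$ be a real number with*
$$\varepsilon^{-2}\le\Lambda\le\min\{\lambda,\ \varepsilon^4n/2\}.$$
*For every team, Chase&Release with suitable parameters forces an expected total loss of at least $(1-21\varepsilon)K\Lambda$.*

*Proof.* Take
$$\gamma=\varepsilon^2,\qquad m=\lceil\varepsilon^3K\rceil,\qquad\delta=m/K,\qquad h=\lfloor(1-4\varepsilon)\Lambda/\delta\rfloor.$$
Since $K\ge e^\Lambda\ge\varepsilon^{-3}$, we have $\varepsilon^3\le\delta\le2\varepsilon^3$. Hence $h\le\varepsilon n/2$. Since $m\le\varepsilon K\Lambda$, we also have
$$(1-5\varepsilon)K\Lambda\le hm\le K\Lambda.\tag{4}$$
From $1-\theta\le2\varepsilon^2$ we get
$$\delta^\theta\le\delta\exp\big(6\varepsilon^2\ln(1/\varepsilon)\big)\le\delta e^\varepsilon\le\frac\delta{1-\varepsilon}.$$
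Thus $\beta=\delta^\theta/(1-\varepsilon)$ is at most $\varepsilon$, and
$$-h\ln(1-\beta)\le\frac{h\beta}{1-\varepsilon}\le\frac{(1-4\varepsilon)\Lambda}{(1-\varepsilon)^3}\le(1-\varepsilon)\Lambda.$$
Choose $\sigma$ and $H$ by Lemma 5. As $e^{\varepsilon\Lambda}\ge e^{1/\varepsilon}\ge1/\varepsilon$, inequality (3) gives $\varepsilon W_0\ge Ke^{-\Lambda}$.

Use the same private random bits in the real game and in the solo runs. Let $\mathcal E$ be the event that no $F_p$ with $p\in H$ occurs and that
$$|A^*|(1-\gamma)^R\ge Ke^{-\Lambda}.\tag{5}$$
By (2) and (4), the first condition fails with probability at most $8hm/L\le8\varepsilon\Lambda/K\le\varepsilon$. By Lemma 6 and Markov's inequality, (5) fails with probability at most $\varepsilon$. So $P(\mathcal E)\ge1-2\varepsilon$.

On $\mathcal E$, inequality (5) implies both $|A^*|\ge\alpha$ and $R\le\Lambda/\gamma$. By Remark 4 and induction on the phases, the real execution then coincides with the ideal one and never quits. Each $p\in H$ who is not released completes his solo run and loses at least $Y_p$. The total loss on $\mathcal E$ is therefore at least
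$$\sum_{p\in H}Y_p-mR\ge\sum_{p\in H}Y_p-2\varepsilon K\Lambda.$$
Using $Y_p\le m$, (2) and (4), the expected total loss is at least
$$(1-12\varepsilon)hm-2\varepsilon hm-2\varepsilon K\Lambda\ge(1-21\varepsilon)K\Lambda.\qquad\square$$

## 5 Upper Loss Bounds

**Theorem 8.** *For all $n$, $K$ and $\alpha$, there is a team of deterministic conservative players whose total loss in every play is at most*
$$\Big(\sqrt{K(\lambda+1)}+\sqrt{n\mu}\Big)^2.\tag{6}$$
*For $\alpha>K/2$, there is also such a team with total loss $O((K-\alpha)(1+n/K))$.*

*Proof.* Draw the $n$ orders independently and uniformly. For a set $A$ of $\alpha$ arms, let $X_p(A)$ be the number of arms that precede all of $A$ in the order of $p$. If the arms of $A$ are lossless in a play, then $p$ loses at most $X_p(A)$. It therefore suffices to bound the mean of $M=\max_A\sum_pX_p(A)$ and then fix the orders.

Any $r$ given arms outside $A$ all precede $A$ with probability $1/\binom{\alpha+r}r$. Hence
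$$\mathbb E\binom{X_p(A)}r=\binom{K-\alpha}r\Big/\binom{\alpha+r}r\le\mu^r,$$
and so $\mathbb E[(1+y)^{X_p(A)}]\le1/(1-y\mu)$ for $0<y<1/\mu$. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E[M]\le\frac{\ln\binom K\alpha-n\ln(1-y\mu)}{\ln(1+y)}\le\frac{1+y}y\ln\binom K\alpha+n\mu\frac{1+y}{1-y\mu}.\tag{7}$$
Put $y=\rho/(\mu+1-\rho)$ with $0<\rho<1$. Since $\ln\binom K\alpha\le\alpha(\lambda+1)$ and $\mu+1\le K/\alpha$, the right-hand side is at most
$$\frac{K(\lambda+1)}\rho+\frac{n\mu}{1-\rho}.$$
Minimizing over $\rho$ gives (6).

Now let $k=K-\alpha<K/2$. Assign the players' first arms as evenly as possible, and draw the rest of each order uniformly. For each $A$, at most $n'=k\lceil n/K\rceil$ players start outside $A$. For each of them, $X_p(A)-1$ obeys the moment bound above. The other players have $X_p(A)=0$. With $y=1/(2\mu)\ge K/(4k)$, the first step of (7) becomes
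$$\mathbb E[M]\le n'+\frac{k\ln(eK/k)+n'\ln2}{\ln(1+K/(4k))}=O(k+n').\qquad\square$$

**Corollary 9.**

*(a) There is an absolute constant $c$ such that, for all $n\ge1$, $1\le\alpha<K$ and $T\ge K^{c\ln K}$,*
$$V=\Theta\big(\min\{n(K-\alpha),\ K\lambda+n\mu\}\big),$$
*with absolute implied constants.*

*(b) If $\lambda$, $n/\lambda$, $\alpha\lambda/n$ and $(\ln T)/\ln^2K$ all tend to infinity, then $V=(1+o(1))K\ln(K/\alpha)$.*

*(c) If $\alpha\le K/2$, $T\ge K-\alpha$ and $n/(\alpha\lambda)\to\infty$, then $V=(1+o(1))n\mu$, which an oblivious adversary already attains.*

*Proof.* (a) Conservative players lose at most $n(K-\alpha)$ in total. The bound $O(K\lambda+n\mu)$ follows from (6) when $\alpha\le K/2$. Otherwise it follows from the second part of Theorem 8, because $K-\alpha\le K\lambda$ and $(K-\alpha)/K\le\mu$.

For the lower bound, take $\varepsilon=1/100$ and choose $c$ so that $T_\varepsilon\le K^{c\ln K}$ for all $K\ge2$. By (1), it suffices to prove $V=\Omega(\min\{n(K-\alpha),K\lambda\})$. If $\Lambda=\min\{\lambda,\varepsilon^4n/2\}$ is at least $\varepsilon^{-2}$, this follows from Theorem 7.

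Otherwise $\lambda$ or $n$ is bounded by an absolute constant. Since $K\lambda\le(1+\lambda)(K-\alpha)$, it is then enough to prove $V=\Omega(K-\alpha)$. The solo run of player 1 with quota $m=K-\alpha$ is a legal adversary, and Lemma 3 gives $V\ge(1-3\varepsilon)(K-\alpha)$.

(b) For every fixed $\varepsilon\le1/100$, Theorem 7 eventually applies with $\Lambda=\lambda$. Bound (6) matches it, because $n\mu\le nK/\alpha=o(K\lambda)$.

(c) Here $\mu\ge K/(4\alpha)$ and $\lambda\ge\ln2$, so $K(\lambda+1)=o(n\mu)$. Thus (1) and (6) match. □

Chase&Release returns each loss to zero at the end of its block. Some such erasure is essential, because losses that stay in place show the players where the others have already been.

**Theorem 10.** *Suppose that $\eta=\sqrt{nK}/\alpha\le1/4$. There is a randomized strategy such that $n$ independent copies of it have expected total loss at most $(1+11\eta)K$ against every monotone adversary, for every $T$.*

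*Proof.* Let $b=\lceil\sqrt{K/n}\,\rceil\le2\sqrt{K/n}$, and split the arms into $\lceil K/b\rceil$ fixed *cells* of at most $b$ arms. Each player alternates between two modes, starting with the first.

- *Search.* Choose a uniformly random arm in every round until one has loss zero.
- *Sweep.* Go conservatively through the cell of that arm, until every arm of the cell has given a positive loss.

Let $Q$ be the number of search choices made by the team and $N$ the number of sweeps started. The total loss is at most $Q+bN$.

Order all choices by round, and within a round by player. For a search choice in round $t$, condition on $\boldsymbol\ell_t$ and all earlier choices. It starts a sweep with probability at least $\alpha/K$. Hence $\mathbb E[Q]\le(K/\alpha)\mathbb E[N]$.

Call a sweep a *repeat* if another sweep of the same cell was started earlier. By monotonicity, once a sweep is finished, no arm of its cell has loss zero again. So a search choice starts a repeat only if it falls in a cell that another player is currently sweeping. This has conditional probability at most $nb/K$. Consequently,
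$$\mathbb E[N]\le\frac Kb+1+\frac{nb}K\mathbb E[Q]\le\frac Kb+1+\frac{nb}\alpha\mathbb E[N].$$
We have $b/K\le nb/\alpha\le2\eta$ and $K/(\alpha b)\le\eta$. The expected total loss is therefore at most
$$\Big(b+\frac K\alpha\Big)\frac{K/b+1}{1-2\eta}\le K\frac{(1+\eta)(1+2\eta)}{1-2\eta}\le(1+11\eta)K.\qquad\square$$

*Example 11.* Let $\alpha=\lceil K^{2/3}\rceil$ and $n=\lceil\ln^2K\rceil$, and let $T$ be as in Corollary 9(b). Then $V=(1/3+o(1))K\ln K$. By Theorem 10, monotone adversaries can be held to $(1+o(1))K$. By Example 1, so can all adversaries if the players may communicate.

## 6 Concluding Remark

We determined the minimax loss of isolated players in long games up to a constant factor, and up to a factor $1+o(1)$ in the two ranges of Corollary 9. Two questions remain open. Our adversary needs $K^{O(\ln K)}$ rounds to keep the players from detecting each other's losses, and we do not know whether polynomially many rounds suffice. Also, Lemma 6 uses the independence of the players. The lower bound extends, by conditioning, to common random bits that the adversary can see, but we do not know whether a shared secret lets the team beat $K\ln(K/\alpha)$.
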